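\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ng}{N_{\mathrm{grid}}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rate}{N^{-\frac12-\frac1d}}

\begin{document}

\title{Optimal Error Bounds for Monte Carlo--Type Neural Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

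\begin{abstract}
The Monte Carlo-type Neural Operator (MCNO) replaces a kernel integral by an average over $N$ grid nodes, which are drawn once and reused for all inputs. Choutri, Chauhan, Mazhar and Jabari bounded its uniform error by a grid bias plus a term of order $(\log\Ng/N)^{1/2}$. We first determine the exact worst-case order of this error in every parameter of their theorem, with constants depending only on the dimension $d$. We then find the best error that any reusable sample can achieve. For a Lipschitz kernel we construct dependent nodes, each still uniform on the grid, whose sampling error on any given Lipschitz input is, with high probability, at most a constant times $N^{-3/2}$ for $d=1$, $N^{-1}\sqrt{\log\log N}$ for $d=2$, and $N^{-1/2-1/d}(\log N)^{1/2-1/d}$ for $d\ge3$. In every dimension this improves on the rate $N^{-1/2-1/d}\sqrt{\log N}$ of stratified sampling. Matching lower bounds hold for arbitrary nodes and real weights. For kernels expanded in a fixed dictionary and smooth activations, the upper bound holds for the whole network, uniformly over its trained parameters.
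\end{abstract}

\section{Introduction}

Neural operators learn maps between function spaces, such as the solution map of a partial differential equation, by alternating kernel integrals with pointwise nonlinearities~\cite{kovachki}. Architectures differ mainly in how they evaluate the integral. The Fourier Neural Operator~\cite{fno} uses a spectral transform, and the Graph Neural Operator~\cite{gno} aggregates over sampled neighbors. The MCNO of Choutri et al.~\cite{mcno} draws $N$ nodes from a grid of $\Ng$ points once, and keeps them for all inputs. For bounded Lipschitz integrands in dimension $d$, their main theorem gives, with probability $1-\delta$, a uniform error of order
\begin{equation}\label{eq:source}
\Ng^{-1/d}+\sqrt{\frac{d\log\Ng+\log(2/\delta)}{N}}.
\end{equation}

One known refinement is chaining~\cite{vershynin}, which replaces $\log\Ng$ by the logarithm of a Lipschitz constant. Keriven, Bietti and Vaiter~\cite{keriven} use this method for kernel averages on random graphs. It relies only on regularity in the output variable.

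Another direction is stratification~\cite{haber}, which uses regularity in the integration variable. For one Lipschitz integral it attains the optimal rate $N^{-1/2-1/d}$, with the dependence on $\delta$ found by Kunsch and Rudolf~\cite{kunsch}. For a kernel integral in the uniform norm, a union bound gives $N^{-1/2-1/d}\sqrt{\log N}$. This argument goes back to Bourgain and Lindenstrauss~\cite{bl}. It was developed by Klusowski and Barron~\cite{kb} for ridge functions and by Mhaskar~\cite[Thm.~3.1]{mhaskar} for general kernels. To our knowledge, this is the best previous rate for a sample that does not depend on the input. Parametric integration~\cite{hs} has a different cost model, in which nodes may vary with the output point.

A related approach is discrepancy theory. Spencer's partial coloring method~\cite{spencer} removes logarithms from the approximation of zonoids and shallow networks~\cite{matousek,siegel,li}. There the nodes are fitted to one known target, which in our setting would mean new nodes for each input. Kernel thinning~\cite{dm} and the quadrature of Bansal and Jiang~\cite{bj} repeatedly halve a sample with subgaussian signs. We borrow both partial coloring and random halving.

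In this work, we show that two natural questions about \eqref{eq:source} are answered by the same function,
\begin{equation}\label{eq:omega}
\omega_d(t)=\begin{cases}1,&d=1,\\ \sqrt{\log(et)},&d=2,\\ t^{1/2-1/d},&d\ge3,\end{cases}\qquad t\ge1.
\end{equation}
It is familiar from optimal matching~\cite{akt}, where $t$ is the sample size. Here $t$ is typically a logarithm.

\textbf{Contributions.} We prove the following.
\begin{itemize}
\item For the estimator and assumptions of~\cite{mcno}, we give matching upper and lower bounds in the sample size, the grid size, the confidence and all three regularity constants (Theorem~\ref{thm:iid}).
\item We construct nodes that depend on the kernel but not on the input, with sampling error $N^{-1/2-1/d}\omega_d(\log eN)$ (Theorem~\ref{thm:main}), and we extend the bound to trained networks (Corollary~\ref{cor:net}).
\item We show that this rate is optimal, and that the full factor $\sqrt{\log N}$ is unavoidable if the nodes ignore the kernel (Theorem~\ref{thm:lower}).
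\end{itemize}

Section II fixes the setting. Section III describes the sampler and states the results. Section IV compares them with earlier bounds, and Section V concludes. All proofs are in the appendix.

\section{Neural Operators and Their Estimators}

\subsection{Iterative Layers}
Let $D=[0,1]^d$, with the Euclidean distance. A neural operator updates a latent function $v_t:D\to\R^{d_v}$ by
\begin{equation}\label{eq:layer}
\begin{gathered}
v_{t+1}=\sigma(W_tv_t+\cK_{\phi_t}v_t),\\
(\cK_\phi v)(x)=\int_D\kappa_\phi(x,y)v(y)\,dy.
\end{gathered}
\end{equation}
Kernels and inputs are scalar, except in Corollary~\ref{cor:net}.

\subsection{Kernel Integral Estimator}
The grid consists of the centers of the $\Ng=h^{-d}$ cubes of side $h$ that tile $D$. Given grid nodes $y_1,\dots,y_N$, possibly with repetitions, MCNO computes
\[
(\hat\cK_{N,\phi}v)(x)=\frac1N\sum_{i=1}^N\kappa_\phi(x,y_i)v(y_i).
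\]
With $f(x,y)=\kappa_\phi(x,y)v(y)$, its error is
\[
\Err(f)=\sup_{x\in D}\Big|\frac1N\sum_{i=1}^Nf(x,y_i)-\int_Df(x,y)\,dy\Big|.
\]

\subsection{Notation}
Let $\|v\|_{\Lip}=\max\{\|v\|_\infty,\Lip(v)\}$, and let $\cB$ be the unit ball of this norm. For $0<\delta<1$ put
\[
\beta=\frac{\sqrt d}{2}\Ng^{-1/d},\qquad \lambda=\min\{N,\log(e/\delta)\}.
\]
Rounding a point to the grid moves it by at most $\beta$. Positive constants $c,c_1,\dots$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$. We abbreviate $\omega_d$ to $\omega$. This function is nondecreasing, and for $s,t\ge1$,
\begin{equation}\label{eq:omegafacts}
t^{1/2-1/d}\le\omega(t),\qquad \omega(st)\le\sqrt s\,\omega(t).
\end{equation}

\section{MC-type Sampling with Optimal Error}

\subsection{Balanced Nodes for Integral Operators}
Algorithm~\ref{alg} starts from a large stratified sample along Hilbert's curve $\gamma:[0,1]\to D$ and halves it repeatedly. Each halving keeps one point from each pair of neighbors, according to a vector of signs.

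These signs have two tasks. They are \emph{balanced} against the kernel multiplied by every possible coarse profile of the input, resolved on about $\log N$ cells. They also remain \emph{random} enough to average out the fine part of the input, which the sampler never sees. The fine part has size $(\log N)^{-1/d}$, and this offsets part or all of the factor $\sqrt{\log N}$ from the union bound.

\begin{algorithm}[h]
\caption{Balanced Nodes}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Given:} kernels $\kappa_1,\dots,\kappa_R$; budget $N$; grid
\STATE Let $n$ be the least number $2^jN\ge N^{1+d/2}$, $j\ge0$
\STATE Draw one uniform point in each interval $[\frac{i-1}n,\frac in)$
\WHILE{$n>N$}
\STATE Set $n\leftarrow n/2$ and pair the two points in each $[\frac{i-1}n,\frac in)$
\STATE Draw $\chi\in\{\pm1\}^n$ by Lemma~\ref{lem:signs}, with the data \eqref{eq:data}
\STATE Keep the first point of pair $i$ if $\chi_i=1$, else the second
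\ENDWHILE
\STATE Apply $\gamma$, round to the grid, and shuffle the labels
\end{algorithmic}
\end{algorithm}

\subsection{Complexity}
The forward pass is unchanged. The sampler runs once and uses an expected $O(\log^2 eN)$ Euclidean projections onto polytopes. For fixed $d$ and fixed kernels, each polytope is given by polynomially many inequalities in $N$, however fine the grid is.

\subsection{Bounding the Error of Independent Nodes}
We begin with the hypotheses and the sampling scheme of~\cite{mcno}.

\begin{assumption}\label{as:f}
The integrand satisfies $|f|\le C$, is $L_x$-Lipschitz in $x$, and is $L$-Lipschitz in $y$, where $C,L_x,L>0$.
\end{assumption}

Set $C_*=\min\{C,L\}$, $M_0=(L/C_*)^d$, and
\begin{gather*}
H=\min\{N,\log(e+L_x/C_*)\},\\
\Omega=\begin{cases}\sqrt H,&H\le M_0,\\ \sqrt{M_0}\,\omega_d(H/M_0),&H>M_0.\end{cases}
\end{gather*}

\begin{theorem}\label{thm:iid}
Let the nodes be independent and uniform on the grid. Under Assumption~\ref{as:f}, with probability at least $1-\delta$,
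\begin{equation}\label{eq:iid}
\Err(f)\le\min\{2C,L\beta\}+c_1C_*\frac{\Omega+\sqrt\lambda}{\sqrt N}.
\end{equation}
Conversely, there is an absolute $\delta_0>0$ with the following property. For all $C,L_x,L,N,\Ng$ and $\delta\le\delta_0$, some $f$ satisfying Assumption~\ref{as:f} has $\Err(f)$ at least $c_2$ times the right side of \eqref{eq:iid}, with probability greater than $\delta$.
\end{theorem}

Thus independent nodes cannot beat $N^{-1/2}$.

\subsection{Bounding the Error of Balanced Nodes}
We now let the input range over $\cB$. Asking that $\kappa v$ satisfy Assumption~\ref{as:f} for all $v\in\cB$ is, up to constants, the same as asking that $\kappa$ be bounded and Lipschitz (take $v=1$). We normalize accordingly, and allow several kernels at once.

\begin{assumption}\label{as:k}
The kernels $\kappa_1,\dots,\kappa_R$ are $\Lambda$-Lipschitz in $x$, and $\kappa_r(x,\cdot)\in\cB$ for all $r$ and $x$.
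\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:k}, for all $N$ and $\Ng$, each node of Algorithm~\ref{alg} is uniform on the grid, and the following hold.

(a) For every $v\in\cB$, with probability at least $1-\delta$,
\begin{multline*}
\max_r\Err(\kappa_rv)\le2\beta+c_3\rate\Big(\omega_d(\log eN)\\
+\sqrt{\log(R(2+\Lambda))}+\sqrt\lambda\Big).
\end{multline*}

(b) For every $f$ satisfying Assumption~\ref{as:f}, even one unrelated to the $\kappa_r$, with probability at least $1-\delta$,
\[
\Err(f)\le L\beta+c_3L\rate\sqrt{\log\big(N(2+\tfrac{L_x}{L})\big)+\lambda}.
\]
\end{theorem}

Part (a) is the main result. Part (b) says that the rate of stratified sampling survives if the kernel is later changed. As in~\cite{mcno}, the exceptional event may depend on the input.

Training makes the parameters depend on the nodes, so a trained network needs a bound that is uniform in its parameters.

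\begin{corollary}\label{cor:net}
In \eqref{eq:layer}, let $\kappa_{\phi_t}=\sum_r\phi_{t,r}\kappa_r$, where $\phi_{t,r}\in\R^{d_v\times d_v}$ and the $\kappa_r$ satisfy Assumption~\ref{as:k}. Let $\theta=(W_t,\phi_t)_{t<T}$ range over a bounded set, and let $\sigma$ act coordinatewise with $\sigma'$ bounded and Lipschitz. Define $\hat v_t$ from $\hat v_0=v_0$ by replacing $\cK_{\phi_t}$ with $\hat\cK_{N,\phi_t}$, using the same balanced nodes in all layers. For each Lipschitz $v_0$, with probability at least $1-\delta$,
\[
\sup_\theta\|\hat v_T-v_T\|_\infty\le C'\Big(\beta+\frac{\omega_d(\log eN)+\sqrt\lambda}{N^{1/2+1/d}}\Big),
\]
where $C'$ does not depend on $N$, $\Ng$ or $\delta$. If $\sigma$ is only Lipschitz, the bound holds for each fixed $\theta$.
\end{corollary}

\subsection{Lower Bounds for Arbitrary Rules}
A \emph{rule} is any random choice of nodes $y_1,\dots,y_N\in D$ and weights $\alpha_1,\dots,\alpha_N\in\R$. Its error $\Err(f)$ is defined with $\sum_i\alpha_if(x,y_i)$ in place of the average. A \emph{unit kernel} is bounded by $1$ and is $1$-Lipschitz in each variable.

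\begin{theorem}\label{thm:lower}
Let $N\ge1$ and $\delta\le\delta_0$.

(a) There is a unit kernel $\kappa$ such that, for every rule, some $v\in\cB$ satisfies
\[
\Prob\Big(\Err(\kappa v)\ge c_4\rate\big(\omega_d(\log eN)+\sqrt\lambda\big)\Big)>\delta.
\]

(b) For every rule, some unit kernel $\kappa$ satisfies
\[
\Prob\Big(\Err(\kappa)\ge c_4\rate\sqrt{\log eN}\Big)\ge\tfrac12.
\]
\end{theorem}

In (a) the rule is chosen with full knowledge of $\kappa$. For rules supported on the grid, a bias of order $\beta$ is also unavoidable. Indeed, let $v_h(y)$ be the distance from the first coordinate of $y$ to the nearest first coordinate of a grid point. Then $v_h\in\cB$ vanishes on the grid and has integral $h/4$. Hence, for one unit kernel, Theorem~\ref{thm:main}(a) is optimal jointly in $N$, $\Ng$ and $\delta$.

\section{Results and Comparisons}

Table~\ref{tab} lists the sampling errors for fixed $d$, $\delta$ and regularity constants. In $d=1$, the dimension of the experiments in~\cite{mcno}, the bound drops from $(\log\Ng/N)^{1/2}$ to $N^{-3/2}$.

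\begin{table}[h]
\centering
\caption{Uniform sampling error of nodes reused across inputs.}\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|}
\hline
\textbf{Nodes} & \textbf{Error bound}\\ \hline
Independent~\cite{mcno} & $N^{-1/2}\sqrt{\log\Ng}$\\ \hline
Independent, by chaining & $N^{-1/2}$\\ \hline
Stratified, cf.~\cite{kb,mhaskar} & $N^{-1/2-1/d}\sqrt{\log N}$\\ \hline
\textbf{Balanced}, $d=1$ & $N^{-3/2}$\\ \hline
\textbf{Balanced}, $d=2$ & $N^{-1}\sqrt{\log\log N}$\\ \hline
\textbf{Balanced}, $d\ge3$ & $N^{-1/2-1/d}(\log N)^{1/2-1/d}$\\ \hline
\end{tabular}
\end{table}

For independent nodes, Theorem~\ref{thm:iid} improves on chaining in its dependence on $L_x$. When $C=L=1$, chaining gives the factor $\sqrt{\log(e+L_x)}$, whereas the true factor is $\omega_d(H)$. In one dimension $L_x$ therefore plays no role.

Since $\Omega\le\sqrt H$, the theorem implies \eqref{eq:source}, up to constants, when $L_x/C$ is at most a fixed power of $\Ng$. A restriction of this kind is implicit in~\cite{mcno}, where the size of a net in $x$ is bounded by $\Ng$. It cannot be dropped: for $d\ge3$, $C=L=1$, $L_x=e^N$ and $\Ng=N^2$, our lower bound has order $N^{-1/d}$, which exceeds \eqref{eq:source} for large $N$.

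\section{Conclusion}

We have determined the worst-case error of the MCNO estimator with independent nodes, and the least error attainable by any quadrature rule that is reused across Lipschitz inputs. Equal weights and uniform marginals suffice to attain the latter.

The results are theoretical. We have not tracked the dependence of the constants on $d$, and the sampler is not tuned for practical use. The gain over stratification requires the kernel, or a dictionary spanning it, to be known when the nodes are drawn. The lower bounds do not cover weights that depend on $x$. Faster samplers and smoother input classes are natural next steps.

\appendix

\subsection{\textbf{Tools}}
Below, $g$ is a standard Gaussian vector and $\eps$ is a vector of independent fair signs. Besides symmetrization and the Khintchine and bounded differences inequalities, we use the following published results.

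\textbf{(T1)} Hilbert's curve maps the uniform law on $[0,1]$ to the uniform law on $D$, and $\|\gamma(s)-\gamma(t)\|\le2\sqrt{d+3}\,|s-t|^{1/d}$; see~\cite{ho}.

\textbf{(T2)} If $F:\R^n\to\R$ is $a$-Lipschitz, then $\Prob(F(g)\ge\E F(g)+t)\le e^{-t^2/2a^2}$. If $F$ is also convex, Talagrand's inequality gives $\Prob(|F(\eps)-\E F(\eps)|\ge t)\lesssim e^{-ct^2/a^2}$; see~\cite{ledoux}.

\textbf{(T3)} For closed symmetric convex sets $K_i$, we have $\Prob(g\in\bigcap_iK_i)\ge\prod_i\Prob(g\in K_i)$~\cite{royen}.

\textbf{(T4)} There is an absolute $r_0$ with the following property. Let $r\ge r_0$, and let $K\subset\R^r$ be closed, symmetric and convex with $\Prob(g\in K)\ge e^{-r/500}$. With probability at least $1/2$, the point of $K\cap[-1,1]^r$ nearest to $g$ has at least $r/9000$ coordinates in $\{\pm1\}$~\cite[Thms.~2 and~7]{rothvoss}.

\textbf{(T5)} There is an absolute $c_0>0$ such that, if at least $r$ coordinates of $u$ have modulus at least $1$ and $0<\tau\le r$, then $\Prob(\langle\eps,u\rangle\ge c_0\sqrt{r\tau})\ge c_0e^{-\tau}$. This is a special case of the main theorem of~\cite{ms}. We take $\delta_0=\min\{1/4,c_0^2/12\}$, so that
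\begin{equation}\label{eq:delta}
\tfrac12c_0e^{-\lambda/2}>\delta\quad\text{for }\delta\le\delta_0.
\end{equation}

\textbf{(T6)} For independent uniform points $X_j,X_j'$ of $[0,1]^2$,
\[
\E\sup_{\Lip(v)\le1}\sum_{j=1}^m\big(v(X_j)-v(X_j')\big)\gtrsim\sqrt{m\log m}.
\]
This is the matching lower bound of~\cite{akt} in dual form.

\textbf{(T7)} An $M\times n$ matrix of independent fair signs with $M\ge n$ has operator norm $\lesssim\sqrt M$ with probability at least $1/2$~\cite[Thm.~4.4.5]{vershynin}.

\medskip
\noindent\textbf{Coarse profiles:}
Split $D$ into $m=\ell^d$ cubes $Q$ of side $1/\ell$, with centers $z_Q$. Let $P_\ell$ be the set of $w\in[-1,1]^m$ such that $|w_Q-w_{Q'}|\le1/\ell$ whenever $Q$ and $Q'$ share a $(d-1)$-dimensional face. Define the norm
\[
\Phi(\xi)=\max_{w\in P_\ell}\langle\xi,w\rangle.
\]
A vertex of $P_\ell$ is determined by its tight constraints, so the vertex set $V_\ell$ has at most $3^{(d+1)m}$ elements.

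Each $v\in\cB$ gives a point $(v(z_Q))_Q$ of $P_\ell$. For the converse, call the concentric cube of half the side the \emph{core} of a cube. If $w\in P_\ell$ and $y,y'$ lie in the cores of $Q,Q'$, then $|w_Q-w_{Q'}|\le\|z_Q-z_{Q'}\|_1\le2\sqrt d\,\|y-y'\|$. Lipschitz extension and truncation give a function $v_w$ that equals $w_Q$ on the core of each $Q$, with $|v_w|\le1$ and $\Lip(v_w)\le2\sqrt d$.

\begin{lemma}\label{lem:width}
Let $\xi$ be a random vector in $\R^m$.

(i) If $\E\xi_Q\xi_{Q'}=0$ for $Q\ne Q'$, then $\E\Phi(\xi)\lesssim\omega(m)(\E\|\xi\|_2^2)^{1/2}$.

(ii) If the law of $\xi$ is invariant under sign changes of the coordinates and $\E|\xi_Q|=a$ for all $Q$, then $\E\Phi(\xi)\gtrsim a\sqrt m\,\omega(m)$.
\end{lemma}

\begin{proof}
(i) We use a discrete form of the Fourier argument in~\cite{bobkov}. The Laplacian of the path $\{0,\dots,\ell-1\}$ has eigenvectors $1$ and $\sqrt2\cos(\pi\nu(j+\frac12)/\ell)$, $1\le\nu<\ell$, with eigenvalues $4\sin^2(\pi\nu/2\ell)\ge4\nu^2/\ell^2$. Their tensor products $e_\nu$, $\nu\in\{0,\dots,\ell-1\}^d$, are orthonormal for the uniform probability measure and bounded by $2^{d/2}$. For $w=\sum_\nu\hat w_\nu e_\nu\in P_\ell$ we have $\sum_\nu\hat w_\nu^2\le1$. Summing over the at most $dm$ adjacent pairs,
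\[
\sum_\nu\frac{4\|\nu\|^2}{\ell^2}\hat w_\nu^2\le\frac1m\sum_{Q\sim Q'}(w_Q-w_{Q'})^2\le\frac d{\ell^2}.
\]
By Cauchy--Schwarz, $\Phi(\xi)^2\lesssim\sum_\nu\langle\xi,e_\nu\rangle^2/(1+\|\nu\|^2)$. Now use $\E\langle\xi,e_\nu\rangle^2\le2^d\E\|\xi\|_2^2$ and $\sum_\nu(1+\|\nu\|^2)^{-1}\lesssim\omega(m)^2$.

(ii) The vector $\xi$ has the law of $(\eps_Q|\xi_Q|)_Q$, with $\eps$ independent of $\xi$. Jensen's inequality gives $\E\Phi(\xi)\ge a\,\E\Phi(\eps)$, so it suffices to treat $\eps$. For $d=1$ take $w=\pm(1,\dots,1)$. For $d\ge3$, or for bounded $m$, take $w=\eps/2\ell$.

Let $d=2$ and let $m$ be large. Give independent signs to $m$ independent uniform points. Let $n_Q$ be the number of points in $Q$, and $\zeta_Q$ the sum of their signs. In (T6) we may assume that $v$ vanishes at the center of $D$, so that $v\in\cB$. Symmetrize, and move each point to the center of its cube at a total cost of at most $\sqrt m$. This gives $\E\Phi(\zeta)\gtrsim\sqrt m\,\omega(m)$.

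Write $\zeta=\zeta^1+\dots+\zeta^J+\zeta'$, where $\zeta^i_Q$ is the sign of the $i$th point in $Q$, or $0$ if there is none. Jensen's inequality, given the points, yields $\E\Phi(\zeta^i)\le\E\Phi(\eps)$. The coordinates of $\zeta'$ are orthogonal, and
\[
\E\|\zeta'\|_2^2=\sum_Q\E(n_Q-J)_+\le\sum_Q\frac{\E n_Q^2}J\le\frac{2m}J.
\]
By (i), $\E\Phi(\zeta')\le\frac12\E\Phi(\zeta)$ for a large constant $J$. Hence $\E\Phi(\eps)\ge\E\Phi(\zeta)/2J$.
\end{proof}

The next lemma is standard chaining. We say that a subset $T$ of the unit ball of a normed space has \emph{size} $(A,p)$, where $A,p\ge1$, if for every $0<\eta\le1$ it contains an $\eta$-net of at most $A\eta^{-p}$ points.

\begin{lemma}\label{lem:chain}
Let $T$ have size $(A,p)$.

(i) There are subsets $U_j$ of the unit ball, with $|U_j|\le A2^{jp}$, such that for each $J$ every $t\in T$ lies within $2^{-J}$ of a sum $\sum_{j=0}^J2^{1-j}u_j$ with $u_j\in U_j$.

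(ii) Let $F$ be a random continuous seminorm with $\|F(u)\|_{L^q}\le a+b\sqrt q$ for all $\|u\|\le1$ and $q\ge1$. Then
\[
\big\|\sup\nolimits_TF\big\|_{L^q}\lesssim a+b\sqrt{q+p+\log A}.
\]
\end{lemma}

\begin{proof}
Take $2^{-j}$-nets $T_j$, and give each $t\in T_j$ a parent $t^-\in T_{j-1}$ within distance $2^{1-j}$. Put $U_0=T_0/2$ and $U_j=\{2^{j-1}(t-t^-):t\in T_j\}$. Following parents from a nearest point of $T_J$ proves (i). Letting $J\to\infty$ gives $\sup_TF\le\sum_j2^{1-j}\max_{U_j}F$. Part (ii) then follows from
\begin{equation}\label{eq:max}
\big\|\max_{i\le M}|X_i|\big\|_{L^q}\le e\max_{i\le M}\|X_i\|_{L^{q+\log M}},
\end{equation}
which holds for arbitrary random variables.
\end{proof}

\subsection{\textbf{Proof of Theorem \ref{thm:iid}}}
\begin{proof}
\textbf{The bias term:}
Generate the nodes by rounding independent uniform points $Y_i\in D$. Rounding changes the error by at most $\min\{2C,L\beta\}$, so we work with the $Y_i$.

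\textbf{The sampling term:}
If $C\le L$, divide $f$ by $C$. Otherwise subtract $f(x,0)$, which does not change the error, and divide by $\sqrt dL$. In both cases we have rescaled by a factor $\asymp C_*$. The resulting family $\cF=\{f(x,\cdot)\}$ is bounded by $1$ and $M_0^{1/d}$-Lipschitz. A grid in $x$ shows that it has size $(B,d)$ in the supremum norm, with $\log B\lesssim\log(e+L_x/C_*)$.

Let $Z=\sup_{k\in\cF}|\sum_i(k(Y_i)-\int k)|$. Then $Z\le2N$, and by bounded differences,
\begin{equation}\label{eq:mcd}
\Prob(|Z-\E Z|\ge t\sqrt N)\le2e^{-t^2/2}.
\end{equation}
By symmetrization, it remains to show that
\[
S:=\E\sup_{k\in\cF}\Big|\sum_i\eps_ik(Y_i)\Big|\lesssim\sqrt N\,\Omega.
\]
We always have $S\lesssim\sqrt{NH}$. This is trivial if $H=N$, and otherwise follows from Lemma~\ref{lem:chain}(ii) and Khintchine's inequality. It settles the case $H\le M_0$.

If $H>M_0$, put $s=\lceil M_0^{1/d}\rceil$ and $\ell=\lceil(H/M_0)^{1/d}\rceil$. Split $D$ into $s^d$ equal cubic blocks, and each block into $\ell^d$ cubes. Write $k(Y_i)=k(z_i)+e_i(k)$, where $z_i$ is the center of the cube containing $Y_i$. On each block, the values of $k$ at the centers form a point of $P_\ell$. Apply Lemma~\ref{lem:width}(i) in each block to the sums of the signs in its cubes. The terms $k(z_i)$ then contribute
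\[
\lesssim s^d\,\omega(\ell^d)\sqrt{Ns^{-d}}\lesssim\sqrt N\,\Omega.
\]
The vectors $2\ell e(k)/\sqrt d$ lie in $[-1,1]^N$ and form a set of size $(B(4\ell)^d,d)$. As before, by the trivial bound or by Lemma~\ref{lem:chain}(ii), the terms $e_i(k)$ contribute $\lesssim\sqrt{NH}/\ell$. By \eqref{eq:omegafacts}, $\sqrt H/\ell\le\Omega$. This proves \eqref{eq:iid}.

\textbf{Sharpness:}
The integrand $\min\{C,Lv_h(y)\}$ has error $\gtrsim\min\{2C,L\beta\}$ on all grid nodes. It therefore suffices to attain each of the other two terms with the unrounded points. Indeed, either rounding removes at most half of the larger of these two lower bounds, or the bias term dominates \eqref{eq:iid} up to a constant.

For the term $\sqrt\lambda$, take $f=C_*(y^{(1)}-\frac12)$, where $y^{(1)}$ is the first coordinate. With probability at least $1/2$, at least $N/2$ of the symmetric variables $Y_i^{(1)}-\frac12$ have modulus at least $1/4$. By (T5) with $\tau=\lambda/2$ and by \eqref{eq:delta}, the error is $\gtrsim C_*\sqrt{\lambda/N}$ with probability greater than $\delta$.

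Since $\lambda\ge1$, we may now assume that $\Omega$, and hence $H$, is large. Put $H'=H/(4d+4)$. Choose the largest integer $s$ with $s^d\le\min\{M_0,H'\}$, and then the largest integer $\ell$ with $(s\ell)^d\le H'$. Then $s^{d/2}\omega(\ell^d)\asymp\Omega$.

In the core of each of the $s^d$ blocks place a rescaled copy of some $v_w$, with $w\in V_\ell$ chosen separately for each block. Each resulting function extends to $D$ with bound $1$ and Lipschitz constant $4\sqrt d\,s$. These functions form a family $\cF$ with $|\cF|\le3^{H/4}\le L_x/2C_*$. Interpolate linearly through them at equally spaced values of $x^{(1)}$, and multiply by $C_*/(4\sqrt d)$. The result satisfies Assumption~\ref{as:f}, and its error is $\gtrsim C_*Z/N$, with $Z$ and $S$ now defined by this family.

Desymmetrization gives $2\E Z\ge S-\sqrt N$. There are $(s\ell)^d$ small cores on which the functions take the constant values $w_Q$. By Jensen's inequality, discarding the points outside them does not increase $S$. Each contains $\bar n=N(4s\ell)^{-d}\ge4^{-d}$ points on average. The sum $\xi_Q$ of their signs has $\E\xi_Q^2=\bar n$ and $\E\xi_Q^4\le\bar n+3\bar n^2$, so $\E|\xi_Q|\gtrsim\sqrt{\bar n}$. Lemma~\ref{lem:width}(ii), applied in each block, yields
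\[
S\gtrsim s^d\sqrt{\bar n\,\ell^d}\,\omega(\ell^d)\asymp\sqrt N\,\Omega.
\]
Since $\Omega$ is large, \eqref{eq:mcd} gives $Z\gtrsim\sqrt N\,\Omega$ with probability at least $1/2$.
\end{proof}

\subsection{\textbf{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:net}}}
We first construct the signs. The iteration is that of Rothvoss~\cite[Sec.~4]{rothvoss}. We run it on a body that controls all coarse profiles at once, and we keep track of the randomness of its output.

\begin{lemma}\label{lem:signs}
Let $T\subset[-1,1]^n$ have size $(Bn,d)$ in the supremum norm, with $B\ge1$. Let $Q_1,\dots,Q_n$ be among the $m=\ell^d$ cubes above. There is a random $\chi\in\{\pm1\}^n$, with the same law as $-\chi$, such that almost surely
\begin{equation}\label{eq:balanced}
\sup_{t\in T,\,w\in P_\ell}\Big|\sum_i\chi_it_iw_{Q_i}\Big|\lesssim\sqrt n\big(\omega(m)+\sqrt{\log2B}\big),
\end{equation}
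and for all $b\in\R^n$ and $q\ge1$,
\begin{equation}\label{eq:subg}
\|\langle\chi,b\rangle\|_{L^q}\lesssim\sqrt{qn}\,\|b\|_\infty.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Construction:}
Take the sets $U_j$, $j\le J=\lceil\log_2n\rceil$, from Lemma~\ref{lem:chain}(i). Start from $a=0\in[-1,1]^n$. In each round let $I=\{i:|a_i|<1\}$, $r=|I|$ and $s_i=1-|a_i|$. Suppose $r\ge r_0$. For $u\in U_j$ and $z\in\R^I$ put
\[
p_u(z)=\max_{w\in P_\ell}\Big|\sum_{i\in I}z_is_iu_iw_{Q_i}\Big|.
\]
This seminorm is $\sqrt r$-Lipschitz, and Lemma~\ref{lem:width}(i) gives $\E p_u(g)\le c_5\sqrt r\,\omega(m)$. Define $\tau_j>0$ by
\[
e^{-\tau_j^2/2}=\frac{r\,2^{-j(d+1)}}{2000\,Bn}.
\]
Let $K$ be the set of $z$ with $p_u(z)\le\sqrt r(c_5\omega(m)+\tau_j)$ for all $j\le J$ and $u\in U_j$. By (T2), (T3) and $1-x\ge e^{-2x}$ on $[0,\frac12]$,
\[
\Prob(g\in K)\ge\exp\Big(-2\sum_j|U_j|e^{-\tau_j^2/2}\Big)\ge e^{-r/500}.
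\]
Let $z(g)$ be the projection of $g$ onto $K\cap[-1,1]^I$. Draw $g$ until at least $r/9000$ coordinates of $z=z(g)$ equal $\pm1$. By (T4), each attempt succeeds with probability at least $1/2$.

Both vectors $a\pm(s_iz_i)_{i\in I}$ lie in the cube. Each index with $|z_i|=1$ reaches $\pm1$ in at least one of them. Replace $a$ by one in which at least $r/18000$ indices do so. Thus in round $k\ge0$ we have
\begin{equation}\label{eq:decay}
r\le(1-1/18000)^kn.
\end{equation}
Once $r<r_0$, round the remaining coordinates to $\pm1$. Multiply the whole vector by an independent fair sign to obtain $\chi$.

\textbf{Balance:}
By Lemma~\ref{lem:chain}(i), one round changes $\sum_ia_it_iw_{Q_i}$ by at most
\begin{multline*}
1+\sum_{j\le J}2^{1-j}\sqrt r\,(c_5\omega(m)+\tau_j)\\
\lesssim\sqrt r\Big(\omega(m)+\sqrt{\log2B}+\sqrt{\log(n/r)}\Big).
\end{multline*}
Since $\sqrt{r\log(n/r)}\lesssim\sqrt n\,(r/n)^{1/4}$, these bounds sum geometrically by \eqref{eq:decay}. The final rounding costs at most $2r_0$. This proves \eqref{eq:balanced}.

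\textbf{Randomness:}
Projection onto a closed symmetric convex set is odd and $1$-Lipschitz. Given the earlier rounds, $g\mapsto\sum_{i\in I}b_is_iz_i(g)$ therefore has mean zero and is $\sqrt r\|b\|_\infty$-Lipschitz. By (T2), its $L^q$ norm is $\lesssim\sqrt{qr}\|b\|_\infty$. Conditioning on a successful attempt at most doubles this norm, and the choice of sign does not affect it. Minkowski's inequality and \eqref{eq:decay} give \eqref{eq:subg}, since the final rounding adds at most $2r_0\|b\|_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The family $\cF=\{\kappa_r(x,\cdot)\}_{r,x}$ has size $(B,d)$ in the supremum norm, with $B=R(1+\sqrt d\Lambda)^d$. Put $\rho_n=2\sqrt{d+3}\,n^{-1/d}$.

\textbf{The halving step:}
When passing from $2n$ to $n$ points, let $y_i,y_i'$ be the images under $\gamma$ of the $i$th pair. By (T1), $\|y_i-y_i'\|\le\rho_n$. We use the data
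\begin{equation}\label{eq:data}
\begin{gathered}
T=\{t(k):k\in\cF\},\quad t_i(k)=\frac{k(y_i)-k(y_i')}{\rho_n},\\
\ell=\lceil(\log en)^{1/d}\rceil,\qquad Q_i\ni y_i.
\end{gathered}
\end{equation}
An $\eta n^{-1/d}$-net of $\cF$ maps to an $\eta$-net of $T$. So $T$ has size $(Bn,d)$, and Lemma~\ref{lem:signs} applies. Fixing the nets of $\cF$ and a rule for breaking ties makes all choices measurable. Since $\ell^d\lesssim\log en$, the sets $V_\ell$ and $U_j$ have polynomially many elements in $n$, as claimed in Section III-B.

Given the past, each $\chi_i$ is a fair sign. By induction, each surviving point is uniform on its interval. After shuffling, applying $\gamma$ and rounding, each node is uniform on the grid.

\textbf{The bias term:}
Rounding costs at most $2\beta$ in (a) and $L\beta$ in (b). Let $A_n(\varphi)$ be the average of a function $\varphi$ over the images of the points at stage $n$, before rounding. By (T1) and by construction,
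\begin{gather}
\big|A_n(\varphi)-\textstyle\int\varphi\big|\le\rho_n\Lip(\varphi),\label{eq:det}\\
A_n(\varphi)-A_{2n}(\varphi)=\frac1{2n}\sum_i\chi_i\big(\varphi(y_i)-\varphi(y_i')\big).\label{eq:half}
\end{gather}
At the initial stage, $\rho_n\lesssim\rate$.

\textbf{The sampling term:}
Fix $v\in\cB$ and condition on the points at stage $2n$. Put $w_Q=v(z_Q)$, $e_i=v(y_i)-w_{Q_i}$ and $b_i=(v(y_i)-v(y_i'))/\rho_n$. Then $w\in P_\ell$, $|e_i|\le\sqrt d/2\ell$ and $|b_i|\le1$. For $k\in\cF$,
\[
\frac{(kv)(y_i)-(kv)(y_i')}{\rho_n}=t_i(k)w_{Q_i}+t_i(k)e_i+k(y_i')b_i.
\]
Multiply by $\chi_i$ and sum. The first term is controlled by \eqref{eq:balanced}. For the second, \eqref{eq:subg} and Lemma~\ref{lem:chain}(ii), applied to $T$, give
\[
\Big\|\sup_k\Big|\sum_i\chi_it_i(k)e_i\Big|\Big\|_{L^q}\lesssim\frac{\sqrt n}{\ell}\sqrt{q+\log(2Bn)}.
\]
Here $\sqrt{\log en}/\ell\le\omega(\log en)$ by \eqref{eq:omegafacts}. For the third term, the vectors $(k(y_i'))_i$ form a set of size $(B,d)$, with no factor $n$. Hence
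\[
\Big\|\sup_k\Big|\sum_i\chi_ik(y_i')b_i\Big|\Big\|_{L^q}\lesssim\sqrt{n(q+\log2B)}.
\]
By \eqref{eq:half}, the $L^q$ norm of $\sup_k|A_n(kv)-A_{2n}(kv)|$ is therefore
\[
\lesssim n^{-\frac12-\frac1d}\big(\omega(\log en)+\sqrt{\log2B}+\sqrt q\big).
\]
Sum over $n=2^jN$, using $\omega(\log en)\le\sqrt{j+1}\,\omega(\log eN)$, and add the initial error from \eqref{eq:det}. For the seminorm $F(v)=\sup_k|A_N(kv)-\int kv|$ and $v\in\cB$, we obtain
\begin{equation}\label{eq:moment}
\|F(v)\|_{L^q}\lesssim\frac{\omega(\log eN)+\sqrt{\log2B}+\sqrt q}{N^{1/2+1/d}}.
\end{equation}
If $\log(e/\delta)\le N$, Markov's inequality with $q=\lambda$ proves (a). Otherwise $\lambda=N$, and \eqref{eq:det} with $n=N$ proves it.

For (b), the same summation, using only \eqref{eq:subg}, gives $\|A_N(\varphi)-\int\varphi\|_{L^q}\lesssim L\sqrt q\,\rate$ for each fixed $L$-Lipschitz $\varphi$. Take a net in $x$ of radius $(L/L_x)N^{-3/2}$, with at most $(1+\sqrt dN^{3/2}L_x/L)^d$ points. Restricting $x$ to it costs at most $2LN^{-3/2}$. Apply \eqref{eq:max} and conclude as in (a).
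\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:net}]
Here constants may depend on everything except $N$, $\Ng$ and $\delta$. The exact latent functions $v_t$ do not depend on the nodes. By induction on $t$, the map $\theta\mapsto v_t$ is bounded and Lipschitz for the norm $\|\cdot\|_{\Lip}$. Indeed, $W_tv+\cK_{\phi_t}v$ is a bounded bilinear function of $(\theta,v)$ in this norm, and
\[
\sigma(u)-\sigma(u')=(u-u')\int_0^1\sigma'\big(u'+s(u-u')\big)\,ds,
\]
where the integral has bounded $\|\cdot\|_{\Lip}$ norm when $u,u'$ do.

After a fixed rescaling, the channels of the $v_t$, over all $t<T$ and all $\theta$, thus form a subset of $\cB$ of fixed size $(A,p)$ in $\|\cdot\|_{\Lip}$. Apply Lemma~\ref{lem:chain}(ii) to \eqref{eq:moment}, and conclude as in Theorem~\ref{thm:main}(a). With probability at least $1-\delta$, the quantity
\[
\Delta=\sup_\theta\max_{t<T}\|(\hat\cK_{N,\phi_t}-\cK_{\phi_t})v_t\|_\infty
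\]
obeys the asserted bound. The operators $\hat\cK_{N,\phi_t}$ are uniformly bounded in the supremum norm. Hence $\|\hat v_{t+1}-v_{t+1}\|_\infty\le C''(\|\hat v_t-v_t\|_\infty+\Delta)$, and induction finishes the proof. For a fixed $\theta$ and a Lipschitz $\sigma$, bound $\Delta$ by a union bound over the $Td_v$ Lipschitz channels instead.
\end{proof}

\subsection{\textbf{Proof of Theorem \ref{thm:lower}}}
\begin{proof}
\textbf{Reduction to matrices:}
Let $\eta\le1/2$ be a small positive constant, depending only on $d$ and fixed below. Let $n$ be the least power of $2^d$ with $n\ge N/\eta$. Let $\ell$ be a power of two with $m=\ell^d\le n$. Split the cores of the $m$ cubes into a total of $n$ small cubes of side $\frac12n^{-1/d}$. Index them by $b$, and let $Q(b)$ be the large cube containing cube $b$.

Let $\psi_b$ be the distance to the complement of cube $b$. Its integral is $\iota\asymp n^{-1-1/d}$. Any combination of the $\psi_b$ with coefficients in $[-1,1]$ is $1$-Lipschitz and bounded by $n^{-1/d}$. To a realization of the rule attach the vector
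\[
u_b=1-\iota^{-1}\sum_i\alpha_i\psi_b(y_i).
\]
It belongs to $\cU=\{u\in\R^n:\#\{b:u_b\ne1\}\le\eta n\}$.

Let $A$ be a sign matrix with $n$ columns and $M'$ rows, where $n\le M'\lesssim n$. Choose $M'$ cubes in $D$ of side $1/\lceil M'^{1/d}\rceil$ with disjoint interiors, and let $\varphi_j$ be the distance to the complement of the $j$th one. Then
\[
\kappa_A(x,y)=n^{1/d}\sum_{j,b}A_{jb}\varphi_j(x)\psi_b(y)
\]
is a unit kernel. Suppose that $v=w_Q$ on the core of each $Q$, and write $(uw)_b=u_bw_{Q(b)}$. Evaluating at the centers of the $M'$ cubes gives
\begin{equation}\label{eq:reduction}
\Err(\kappa_Av)\gtrsim n^{-1-1/d}\|A(uw)\|_\infty.
\end{equation}

\textbf{Three direct consequences:}
Take $\ell=1$ in this paragraph. First, let $A$ be an $n\times n$ matrix of independent signs, independent of the rule. By (T5) with $\tau=\frac12\log n$, we have $\|Au\|_\infty\gtrsim\sqrt{n\log n}$ except with probability $e^{-c_0\sqrt n}$. This is at most $1/2$ for small $\eta$. Fubini's theorem gives a fixed $A$, and \eqref{eq:reduction} with $v=1$ proves (b).

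Second, take $\kappa=1$ and $v=\sum_b\eps_b\psi_b$, as in Bakhvalov's method (see~\cite{kunsch}). The error is $\iota|\langle\eps,u\rangle|$. By (T5), \eqref{eq:delta} and Fubini's theorem, for some fixed signs it is $\gtrsim\rate\sqrt\lambda$ with probability greater than $\delta$. Since we may choose the kernel according to the larger term in (a), it remains to obtain the term $\omega(\log eN)$ with probability greater than $1/4$.

Third, an $n\times n$ Hadamard matrix $A_0$ satisfies
\begin{equation}\label{eq:hadamard}
\|A_0u\|_\infty\ge\|u\|_2\ge\sqrt{n/2}.
\end{equation}
With $v=1$, this finishes the proof if $d=1$ or $N$ is bounded.

\textbf{A distribution of inputs:}
Let $d\ge2$ and let $N$ be large. Take the largest power of two $\ell$ with $3^{(d+1)m}\le n$. Then $m\asymp\log N$, $|V_\ell|\le n$, and $\omega(m)\to\infty$ as $N\to\infty$.

For $\eps\in\{\pm1\}^n$ put $\xi_Q=\sum_{Q(b)=Q}\eps_b$ and $\mu=\E\Phi(\xi)$. Lemma~\ref{lem:width}(ii) and $\Phi(\xi)\le\|\xi\|_1$ give
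\begin{equation}\label{eq:mu}
\sqrt n\,\omega(m)\lesssim\mu\le\sqrt{mn},
\end{equation}
with a constant independent of $\eta$. Let $w^*(\eps)\in V_\ell$ maximize $\langle\xi,w\rangle$, and let $\pi$ be its law. Call $\Sigma\subset V_\ell$ \emph{heavy} if $\pi(\Sigma)\ge1/2$. For $a,u\in\R^n$ set
\[
G_\Sigma(a,u)=\max_{w\in\Sigma}\Big|\sum_ba_bu_bw_{Q(b)}\Big|,
\]
which is a seminorm in each argument.

\textbf{One random row:}
We claim that for every heavy $\Sigma$ and every $u\in\cU$,
\begin{equation}\label{eq:row}
\Prob\big(G_\Sigma(\eps,u)<\mu/32\big)\lesssim e^{-c\,\omega(m)^2}.
\end{equation}
The function $\eps\mapsto\Phi(\xi)$ is convex and $\sqrt n$-Lipschitz. By (T2) and \eqref{eq:mu}, it is at least $\mu/2$ with probability at least $3/4$. With probability at least $1/4$, this holds and also $w^*(\eps)\in\Sigma$. Hence $\E G_\Sigma(\eps,\mathbf1)\ge\mu/8$.

Let $X=\{b:u_b\ne1\}$. Lemma~\ref{lem:width}(i) gives $\E G_\Sigma(\eps,\mathbf1_X)\lesssim\sqrt{\eta n}\,\omega(m)$. We fix $\eta$ so small that this expectation is at most $\mu/16$. Then $\E G_\Sigma(\eps,\mathbf1_{X^c})\ge\mu/16$.

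Now condition on the signs in $X$. The other signs are symmetric, and every seminorm satisfies $\|x+y\|+\|x-y\|\ge2\|y\|$. So the conditional mean of $G_\Sigma(\eps,u)$ is at least $\mu/16$. As a function of the signs outside $X$, it is convex and $\sqrt n$-Lipschitz, whatever the values of $u$ on $X$. Thus (T2) proves \eqref{eq:row}.

\textbf{One matrix for all rules:}
Let
\[
\cU'=\{u\in\cU\cap(m^{-1}\mathbb Z)^n:\|u\|_2\le2\sqrt{mn}\}.
\]
For $u\in\cU'$, the integer vector $mu$ has $\ell_1$ norm at most $2m^{3/2}n$. Therefore $|\cU'|\le(2e(1+2m^{3/2}))^n$. There are at most $2^n$ heavy sets, and $\log(em)\lesssim\omega(m)^2$ because $d\ge2$. So the number of pairs $(\Sigma,u)$ with $\Sigma$ heavy and $u\in\cU'$ is at most $e^{c_6n\omega(m)^2}$.

Let $A_1$ have $M=c_7n$ independent rows of fair signs. Fix one pair. By \eqref{eq:row}, for large $N$, the probability that more than half of the rows $a$ have $G_\Sigma(a,u)<\mu/32$ is at most
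\[
2^M\big(e^{-c\,\omega(m)^2/2}\big)^{M/2}\le e^{-cM\omega(m)^2/8}.
\]
Choose the integer $c_7$ large. A union bound and (T7) give a fixed $A_1$ with $\|A_1\|\lesssim\sqrt M$ such that, for every pair, at least half of the rows satisfy $G_\Sigma(a,u)\ge\mu/32$. Let $A$ consist of the rows of $A_0$ and $A_1$. Our kernel is $\kappa_A$, which does not depend on the rule.

\textbf{Arbitrary real weights:}
Suppose that $u\in\cU$ and $\|A_0u\|_\infty<\mu/64$. We claim that
\[
\Sigma(u)=\{w\in V_\ell:\|A_1(uw)\|_\infty<\mu/64\}
\]
is not heavy. By \eqref{eq:hadamard} and \eqref{eq:mu}, $\|u\|_2\le\sqrt{mn}$. Rounding each coordinate gives $u'\in\cU'$ such that $z=u'-u$ has $\|z\|_\infty\le1/m$. If $\Sigma=\Sigma(u)$ were heavy, at least half of the rows $a$ of $A_1$ would satisfy
\[
G_\Sigma(a,z)\ge G_\Sigma(a,u')-G_\Sigma(a,u)>\mu/64.
\]
Let $z^Q$ agree with $z$ on $\{b:Q(b)=Q\}$ and vanish elsewhere. Then $G_\Sigma(a,z)\le\sum_Q|\langle a,z^Q\rangle|$, so
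\[
\frac1M\sum_aG_\Sigma(a,z)^2\le\frac mM\sum_Q\|A_1z^Q\|_2^2\lesssim m\|z\|_2^2\le\frac nm.
\]
This would give $\mu^2\lesssim n/m$, contradicting \eqref{eq:mu} for large $N$.

\textbf{Choice of the input:}
Consider any rule, with its random vector $u$. If $\Prob(\|A_0u\|_\infty\ge\mu/64)>1/4$, take $v=1$. Otherwise $\pi(V_\ell\setminus\Sigma(u))>1/2$ with probability at least $3/4$. By Fubini's theorem, some fixed $w\in V_\ell$ then has $\Prob(w\notin\Sigma(u))\ge3/8$, and we take $v=v_w/(2\sqrt d)\in\cB$. In both cases \eqref{eq:reduction} and \eqref{eq:mu} give
\[
\Err(\kappa_Av)\gtrsim n^{-1-1/d}\mu\gtrsim\rate\,\omega(\log eN)
\]
with probability greater than $1/4$.
\end{proof}

\end{document}
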